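\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumptions}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sharp Relaxation Thresholds for Space Alternating Penalized Kullback Proximal Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Space Alternating Kullback Proximal algorithms extend EM to the blockwise maximization of a likelihood with a nondifferentiable penalty. When the relaxation parameters $\beta_k$ have a positive limit, the cluster points are known to satisfy a Karush-Kuhn-Tucker (KKT) type equation whose multipliers have no prescribed sign. We obtain the full KKT conditions, boundary points included, and we determine how fast $\beta_k$ may tend to zero. For subanalytic problems satisfying a constraint qualification and a blockwise nondegeneracy condition, with $\beta_k\sim k^{-\gamma}$, some cluster point is a KKT point if $\gamma\le1$, and all of them are if $\gamma\le1/2$. The whole sequence converges if $\beta_k$ decays more slowly than every power of $k$. Three-block examples with polynomial log-likelihood show that the three thresholds are optimal. We apply the results to mixtures of regressions and to sparse Poisson image reconstruction.
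\end{abstract}

\section{Introduction}

The EM algorithm of Dempster, Laird and Rubin (1977) is a proximal point method whose proximal term is a Kullback-Leibler divergence. Chr\'etien and Hero (2000) multiplied this term by a relaxation parameter $\beta_k$ and showed that letting $\beta_k$ tend to zero can produce superlinear convergence. Cluster points of such methods were studied by Tseng (2004) and by Chr\'etien and Hero (2008), who describe the choice of the relaxation sequence as largely open. A second way to accelerate EM is to update one block of parameters at a time, as in Fessler and Hero (1994) and Celeux {\em et al.} (2001).

Chr\'etien, Hero and Perdry (2009), hereafter CHP, combined block updates with nondifferentiable variable selection penalties. Their main result (Theorem 3.2 and Corollary 3.1) is a multiplier equation at the cluster points, including those on the boundary. It has three limitations. The multipliers are arbitrary real numbers, so a feasible ascent direction may remain. The proof requires $\lim\beta_k>0$, which excludes the accelerated regime. Finally, the iterates are not shown to converge.

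Later work has established convergence of related methods by means of the Kurdyka-\L ojasiewicz inequality. Attouch, Bolte and Svaiter (2013) and Xu and Yin (2013) treat block methods with Euclidean proximal terms whose weights are bounded away from zero. Noll (preprint) studies the convergence of EM iterates for definable likelihoods. At the boundary, entropic methods have spurious stationary points (Chen, Li and So (2024)). Chen and So (2026) and Chen, Fan and So (2026) recently overcame this difficulty for one-block Bregman methods, using a scaled Kurdyka-\L ojasiewicz inequality and a uniform sufficient decrease condition. No such uniform condition is available when $\beta_k\to0$. Moreover, with three blocks and no proximal term, Powell (1973) showed that all the cluster points may be nonstationary.

In this paper we prove the KKT conditions with nonnegative multipliers, and we locate the transitions between convergence and Powell's phenomenon. Under the assumptions of Section 2, for subanalytic data and $\beta_k\sim k^{-\gamma}$ with $\gamma\ge0$, the answer is the following.
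\begin{center}
\begin{tabular}{l|c}
Property & Guaranteed exactly when\\ \hline
Some cluster point is a KKT point & $\gamma\le1$\\
Every cluster point is a KKT point & $\gamma\le1/2$\\
The iterates converge to a KKT point & $\gamma=0$
\end{tabular}
\end{center}
The first guarantee needs no subanalyticity when $\gamma>0$. The last one extends to sequences such as $\beta_k=1/\log(k+2)$. Our framework contains the Euclidean proximal Gauss-Seidel method, and to our knowledge this classification is new for that method too. When $\lim\beta_k>0$, our convergence proof adapts the arguments cited above. The main contributions are the analysis of vanishing relaxation and the matching examples.

Section 2 presents the algorithm and the assumptions. Section 3 contains the asymptotic results (Theorems \ref{general} and \ref{main}) and the proof of their optimality (Theorem \ref{sharp}). Section 4 gives two applications. The facts that we use from nonsmooth analysis and o-minimal geometry are stated in the Appendix.

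\section{The Kullback proximal framework}

Let $\Theta=\Theta_1\times\cdots\times\Theta_R\subset\mathbb R^p$ be a product of closed convex sets, and write $\theta=(\theta_1,\ldots,\theta_R)$ for the corresponding blocks. The log-likelihood $l$, the penalty $P$ and functions $t_1,\ldots,t_L$ are defined on an open set $U\subset\mathbb R^p$. The problem is to maximize
$$F(\theta)=l(\theta)-P(\theta)$$
over $\theta\in\Theta\cap U$ subject to $t_i(\theta)\ge0$ for all $i$. On the set $D=\{\theta\in\Theta\cap U: t_i(\theta)>0\text{ for all }i\}$ we use the divergence
$$I(\theta,\bar\theta)=\sum_{i=1}^L t_i(\theta)\,\phi\Big(\frac{t_i(\bar\theta)}{t_i(\theta)}\Big).$$
This is the form used by CHP, with their positive weights absorbed into the $t_i$. In the EM algorithm, the $t_i$ are conditional probabilities of the hidden data and $\phi(\tau)=\tau\log\tau-\tau+1$.

\subsection{The space alternating method}

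\begin{definition}
Let $\theta^0\in D$, let $\beta_k>0$ and set $r(k)=1+(k\bmod R)$. The Space Alternating Penalized Kullback Proximal algorithm chooses
\begin{equation}\label{algo}
\theta^{k+1}\in{\rm argmax}\big\{F(\theta)-\beta_kI(\theta,\theta^k):\ \theta\in D,\ \theta_r=\theta_r^k\text{ for }r\ne r(k)\big\}.
\end{equation}
Cycle $n$ consists of the steps $k=nR,\ldots,nR+R-1$.
\end{definition}

\subsection{Notations and assumptions}

We write $\nabla_r$ for the gradient in block $r$, $\partial P$ for the Clarke subdifferential, $\partial_rP$ for its projection onto block $r$, and $\mathcal N$ for the normal cone. Let $K$ be the closure of $K_0=\{\theta\in D:F(\theta)\ge F(\theta^0)\}$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\begin{ass}\label{A1}{\rm
(i) $l$ is $C^1$, $P$ is locally Lipschitz, and $K$ is a compact subset of $U$.\\
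(ii) At each $\theta\in K$, $P$ is regular and $\partial P(\theta)=\prod_r\partial_rP(\theta)$.\\
(iii) The maximizers in (\ref{algo}) exist, and $\beta_k\to\beta^*\in[0,\infty)$.}
\end{ass}

Condition (ii) holds for sums of regular penalties on the separate blocks. It also holds for the nonseparable mixture penalty of Section 4.

\begin{ass}\label{A2}{\rm
(i) $\phi$ is convex and $C^2$ on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$, $\phi''(1)>0$ and $\phi(0):=\phi(0+)<\infty$. Moreover,
$$\kappa(\tau):=\tau\phi'(\tau)-\phi(\tau)\ge\phi''(1)\log\tau.$$
(ii) $t_i=c_iu_i$, where $c_i$ and $u_i$ are $C^1$, $u_i>0$, and $c_i$ depends only on the blocks in a set $J_i\subset\{1,\ldots,R\}$.\\
(iii) If $\theta,\theta'\in K$ differ in at most one block and $t(\theta)=t(\theta')$, then $\theta=\theta'$.\\
(iv) For each $\theta\in K$ and each $r$, there is $\eta\in\Theta_r$ such that $\langle\nabla_rt_i(\theta),\eta-\theta_r\rangle>0$ whenever $t_i(\theta)=0$ and $r\in J_i$.}
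\end{ass}

Condition (i) is narrower than the one in CHP. It holds for the Kullback-Leibler divergence, where $\kappa(\tau)=\tau-1$, and for the Hellinger and $\chi^2$ divergences. In particular, for $M>0$ the choice
\begin{equation}\label{euclid}
\phi(\tau)=2(\sqrt\tau-1)^2,\qquad t_i(\theta)=\tfrac14(M+\text{$i$th coordinate of }\theta)^2
\end{equation}
gives $I(\theta,\bar\theta)=\frac12\|\theta-\bar\theta\|^2$ on $(-M,\infty)^p$.

Condition (ii) only asks that $t$ be $C^1$, since $J_i$ may contain all the blocks. We call the constraints {\em uncoupled} if each $J_i$ is a singleton. This is a neighborhood version of the hypothesis of Corollary 3.1 in CHP. Condition (iii) is their injectivity assumption, and (iv) is a constraint qualification. Remark \ref{needed} shows that neither uncoupling nor (iv) can be omitted from our results.

The last group of assumptions is not needed for Theorem \ref{general}.

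\begin{ass}\label{A3}{\rm
(i) The constraints are uncoupled.\\
(ii) $\|\theta-\theta'\|\le C\|t(\theta)-t(\theta')\|$ for $\theta,\theta'\in K$ differing in one block.\\
(iii) $\nabla l$ is Lipschitz on $K$. If $\theta,\theta'\in K$, $\theta_r=\theta_r'$ and $g\in\partial_rP(\theta)$, then ${\rm dist}(g,\partial_rP(\theta'))\le C\|\theta-\theta'\|$.\\
(iv) $\Theta$ and the restrictions of $l$, $P$ and the $c_i$ to an open neighborhood of $K$ are definable in one o-minimal structure.}
\end{ass}

The condition on $P$ in (iii) is automatic for block separable penalties.

\begin{definition}
A point $\theta\in K$ is a {\em KKT point} if there are $\mu_i\ge0$ with $\mu_it_i(\theta)=0$ and
$$0\in\nabla l(\theta)-\partial P(\theta)-\mathcal N_\Theta(\theta)+\sum_i\mu_i\nabla t_i(\theta).$$
\end{definition}

Let $M_r(\theta)$ be the closed convex set of all $\mu\in\mathbb R^L$ such that
\begin{equation}\label{block}
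\nabla_rl(\theta)+\sum_i\mu_i\nabla_rt_i(\theta)\in\partial_rP(\theta)+\mathcal N_{\Theta_r}(\theta_r)
\end{equation}
and such that $\mu_i=0$ unless $t_i(\theta)=0$ and $r\in J_i$. For uncoupled constraints, each active gradient $\nabla t_i=u_i\nabla c_i$ is supported on a single block. In that case, if every $M_r(\theta)$ contains a nonnegative vector, then $\theta$ is a KKT point, with the sum of these vectors as multiplier.

\section{Asymptotic properties of the iterations}

\subsection{Basic properties}

Assumptions \ref{A1} and \ref{A2} are in force in this subsection. Comparing $\theta^{k+1}$ with $\theta^k$ in (\ref{algo}) gives $F(\theta^{k+1})-F(\theta^k)\ge\beta_kI(\theta^{k+1},\theta^k)$. Hence the iterates stay in $K_0$ and $F(\theta^k)$ increases to a finite limit $F^*$. With $k$ ranging over cycle $n$, set
$$b_n=\min_k\beta_k,\qquad \delta_n=\Big(\sum_kI(\theta^{k+1},\theta^k)\Big)^{1/2},\qquad e_n=F^*-F(\theta^{nR}).$$
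Then
\begin{equation}\label{gain}
e_n-e_{n+1}\ge b_n\delta_n^2.
\end{equation}
We attach to step $k$ the ratios and multipliers
$$\tau_i^k=\frac{t_i(\theta^k)}{t_i(\theta^{k+1})},\qquad\mu_i^k=\beta_k\kappa(\tau_i^k).$$
The derivative of $s\mapsto s\phi(\bar s/s)$ is $-\kappa(\bar s/s)$. The optimality condition for (\ref{algo}) therefore reads, with $r=r(k)$,
\begin{equation}\label{opt}
\nabla_rl(\theta^{k+1})+\sum_i\mu_i^k\nabla_rt_i(\theta^{k+1})=g^k+\nu^k,
\end{equation}
where $g^k\in\partial_rP(\theta^{k+1})$ and $\nu^k\in\mathcal N_{\Theta_r}(\theta_r^{k+1})$. The sequence $(g^k)$ is bounded.

The ratios $\tau_i^k$ may be unbounded when $\beta^*=0$. The following estimates hold nevertheless.

\begin{lemma}\label{mult}
The sequence $(\mu^k)$ is bounded and $\mu_i^k\ge-\beta_k\phi(0)$. For $k$ in cycle $n$,
\begin{equation}\label{small}
\|t(\theta^{k+1})-t(\theta^k)\|\le C\delta_n,\qquad|\mu_i^k|\sqrt{t_i(\theta^{k+1})}\le C\delta_n.
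\end{equation}
\end{lemma}
{\bf Proof}. By convexity, $\kappa$ is nondecreasing and $\kappa\ge-\phi(0)$. This gives the lower bound.

Suppose that $\|\mu^k\|\to\infty$ along a subsequence. We may assume that $r(k)=r$ and $\theta^{k+1}\to\theta$ along it. If $t_i(\theta)>0$, then $\tau_i^k$ is bounded above. The same is true if $r\notin J_i$, because then $\tau_i^k=u_i(\theta^k)/u_i(\theta^{k+1})$. For these indices $\mu_i^k$ is bounded. Take $\eta$ from Assumption \ref{A2}(iv). Since $\langle\nu^k,\eta-\theta_r^{k+1}\rangle\le0$, equation (\ref{opt}) gives
$$\sum_i\mu_i^k\langle\nabla_rt_i(\theta^{k+1}),\eta-\theta_r^{k+1}\rangle\le C.$$
The remaining $\mu_i^k$ are bounded below and their coefficients have positive limits. They are therefore bounded, a contradiction.

The quotient $\phi(\tau)/(\sqrt\tau-1)^2$ extends to a positive continuous function on $(0,\infty)$, and by convexity its lower limits at $0$ and $\infty$ are positive. Hence $\phi(\tau)\ge c(\sqrt\tau-1)^2$, and
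$$\Big|\sqrt{t_i(\theta^k)}-\sqrt{t_i(\theta^{k+1})}\Big|\le C\delta_n.$$
This proves the first part of (\ref{small}). For the second part it suffices to show that $|\mu_i^k|\le C|\sqrt{\tau_i^k}-1|$. When $\tau_i^k\ge2$, this follows from the boundedness of $\mu^k$. When $\tau_i^k\le2$, it holds because $\kappa$ is bounded on $(0,2]$, is $C^1$ and vanishes at $1$. \hfill$\Box$

\begin{proposition}\label{limit}
Consider an infinite set of cycles $n$ along which $\delta_n\to0$ and $\theta^{k_n}\to\theta^*$ for some $k_n$ in cycle $n$. Then, for each $r$, every cluster point $\mu$ of $(\mu^{nR+r-1})$ along these cycles belongs to $M_r(\theta^*)$ and satisfies $\mu_i\ge-\beta^*\phi(0)$.
\end{proposition}
{\bf Proof}. Pass to a subsequence along which the multipliers tend to $\mu$, $k_n-nR$ is constant, and $\theta^{nR+j}$ converges for $j=0,\ldots,R$. Two consecutive limits differ in at most one block, and by (\ref{small}) they have the same image under $t$. So all these limits equal $\theta^*$. It follows that $\tau_i^{nR+r-1}\to1$, and thus $\mu_i=0$, whenever $t_i(\theta^*)>0$ or $r\notin J_i$. Passing to the limit in (\ref{opt}) along a further subsequence gives (\ref{block}), since $\partial_rP$ and $\mathcal N_{\Theta_r}$ have closed graphs. The lower bound comes from Lemma \ref{mult}. \hfill$\Box$

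\medskip
For $\theta\in K_0$, define the residual $\sigma(\theta)\ge0$ by
$$\sigma(\theta)^2=\inf\Big\{\Big\|\nabla l(\theta)-g-\nu+\sum_i\lambda_i\nabla c_i(\theta)\Big\|^2+\sum_ic_i(\theta)\lambda_i^2\Big\},$$
the infimum being over $g\in\partial P(\theta)$, $\nu\in\mathcal N_\Theta(\theta)$ and $\lambda\in\mathbb R^L$. It is an analogue, for nonlinear constraints, of the scaled residual of Chen and So (2026).

\begin{lemma}\label{error}
Under Assumptions \ref{A3}, $\|\theta^{k+1}-\theta^k\|\le C\delta_n$ for $k$ in cycle $n$, and $\sigma(\theta^{(n+1)R})\le C\delta_n$.
\end{lemma}
{\bf Proof}. The first bound follows from (\ref{small}) and Assumption \ref{A3}(ii). Let $z=\theta^{(n+1)R}$. For a block $r$, let $k=nR+r-1$ and $x=\theta^{k+1}$, so that $x_r=z_r$ and $\|x-z\|\le C\delta_n$. Take $\nu_r=\nu^k$, and take $g_r\in\partial_rP(z)$ with $\|g_r-g^k\|\le C\delta_n$.

For the indices with $J_i=\{r\}$, set $\lambda_i=\mu_i^ku_i(x)$. For these indices $c_i$ and $\nabla c_i$ have the same values at $x$ and $z$, so (\ref{small}) gives $c_i(z)\lambda_i^2\le C\delta_n^2$. By (\ref{opt}), block $r$ of the vector in the definition of $\sigma(z)$ equals
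$$\nabla_rl(z)-\nabla_rl(x)+g^k-g_r-\sum_{i=1}^L\mu_i^kc_i(x)\nabla_ru_i(x).$$
Since $c_i\le C\sqrt{t_i}$ on $K$, its norm is at most $C\delta_n$. \hfill$\Box$

\medskip
The next inequality is a variant of those of Kurdyka (1998), Bolte {\em et al.} (2007) and Chen and So (2026). We prove it by the usual curve selection argument.

\begin{lemma}\label{KL}
Under Assumptions \ref{A3}, there are $s_0>0$ and a continuous, increasing, concave function $\zeta$ on $[0,s_0)$, of class $C^1$ on $(0,s_0)$ and with $\zeta(0)=0$, such that
$$\zeta'(s)\sigma(\theta)\ge1\quad\text{whenever }\theta\in K_0\text{ and }s=F^*-F(\theta)\in(0,s_0).$$
If the structure is polynomially bounded, one can take $\zeta(s)\le Cs^a$ with $a>0$.
\end{lemma}
{\bf Proof}. The set $K_0$ and the function $\sigma$ are definable. The sets $\{\theta\in K_0:F(\theta)=F^*-s\}$ are either empty for all small $s>0$, in which case there is nothing to prove, or nonempty for all small $s>0$. In the second case let $h(s)$ be the infimum of $\sigma$ on this set, and choose definably a point $x(s)$ in it with $\sigma(x(s))\le h(s)+s$. Put
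$$\Gamma(s)=\Big(x(s),\,2\sqrt{c_1(x(s))},\ldots,2\sqrt{c_L(x(s))}\Big).$$
On a small interval $(0,s_0)$, the coordinates of $\Gamma$ are bounded, monotone and $C^1$, and $\|\Gamma'\|$ is monotone. Hence $\|\Gamma'\|$ has a positive, continuous, nonincreasing and integrable majorant $\Lambda$, which is either $\|\Gamma'\|$ itself or a constant.

The function $P(x(s))=l(x(s))-F^*+s$ is differentiable. Regularity, applied in the directions $\pm x'(s)$, shows that its derivative is $\langle g,x'(s)\rangle$ for every $g\in\partial P(x(s))$. Also $\langle\nu,x'(s)\rangle=0$ for every $\nu\in\mathcal N_\Theta(x(s))$. Thus, for every $\lambda$,
$$-1=\Big\langle\nabla l-g-\nu+\sum_i\lambda_i\nabla c_i,\,x'\Big\rangle-\sum_i\lambda_i\sqrt{c_i}\,\big(2\sqrt{c_i\circ x}\big)'.$$
The Cauchy-Schwarz inequality gives $1\le(h(s)+s)\Lambda(s)$. Since $s\Lambda(s)\le\int_0^s\Lambda\to0$, we get $2\Lambda(s)h(s)\ge1$ for small $s$. Take $\zeta(s)=2\int_0^s\Lambda$. In a polynomially bounded structure $\Lambda(s)\sim cs^{a-1}$ for some real $a$, and integrability forces $a>0$. \hfill$\Box$

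\subsection{Properties of cluster points}

We begin with a result that requires no definability.

\begin{theorem}\label{general}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\sum_nb_n=\infty$. There is a set $E$ of cycles, with $\sum_{n\in E}b_n<\infty$, such that the following holds for every cluster point $\theta^*$ of the iterates whose cycle is not in $E$.

(i) Each $M_r(\theta^*)$ contains a vector $\mu$ with $\mu_i\ge-\beta^*\phi(0)$ for all $i$.

(ii) Suppose that the constraints are uncoupled. If $\beta^*=0$, or if $(\theta^k)$ converges, then $\theta^*$ is a KKT point.
\end{theorem}

If $\beta^*>0$, then $E$ is finite, and (i) is the projected multiplier equation of CHP together with a lower bound on the multipliers. If $\beta_k\asymp k^{-\gamma}$ with $\gamma\le1$, then $E$ has density zero by Kronecker's lemma. For nonincreasing $\beta_k$, the hypothesis $\sum b_n=\infty$ is equivalent to $\sum\beta_k=\infty$.

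\medskip
\noindent{\bf Proof}. Let $E=\{n:\delta_n^2>\sqrt{e_n}\}$. By (\ref{gain}), each $n\in E$ satisfies $e_n>0$ and
$$b_n\le\frac{e_n-e_{n+1}}{\sqrt{e_n}}\le2\big(\sqrt{e_n}-\sqrt{e_{n+1}}\big).$$
So $\sum_{n\in E}b_n<\infty$. The complement of $E$ is infinite, and $\delta_n\to0$ along it. Proposition \ref{limit} now gives (i), and also (ii) when $\beta^*=0$.

It remains to treat the case where $\beta^*>0$ and $\theta^k\to\theta^*$. We average the multipliers, a device familiar from entropic multiplier methods (Polyak and Teboulle (1997)). Fix $r$ and let $k=nR+r-1$. By (\ref{gain}), $\delta_n\to0$, so all the cluster points of the bounded sequence $(\mu^k)_n$ lie in the closed convex set $M_r(\theta^*)$. The same is then true of its Ces\`aro means. If $J_i=\{r\}$, the value of $c_i$ changes in cycle $n$ only at step $k$. Hence Assumption \ref{A2}(i) gives
$$\frac{\mu_i^k}{\beta_k\phi''(1)}\ge\log\tau_i^k=\log c_i(\theta^{nR})-\log c_i(\theta^{(n+1)R})+o(1).$$
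The difference on the right telescopes, and $c_i$ is bounded above on $K$. As $\beta_k\to\beta^*>0$, the Ces\`aro means of $\mu_i^k$ have a nonnegative lower limit. The other coordinates vanish on $M_r(\theta^*)$. Thus $M_r(\theta^*)$ contains a nonnegative vector. \hfill$\Box$

\medskip
Our main theorem removes the exceptional set.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.

(i) If $\liminf_k\sqrt k\,\beta_k>0$, then $\|\theta^{k+1}-\theta^k\|\to0$ and every cluster point of $(\theta^k)$ is a KKT point.

(ii) Suppose either that $\beta^*>0$, or that the structure is polynomially bounded and $k^\epsilon\beta_k\to\infty$ for every $\epsilon>0$. Then $\sum_k\|\theta^{k+1}-\theta^k\|<\infty$ and $(\theta^k)$ converges to a KKT point.
\end{theorem}
{\bf Proof}. If some $e_n$ vanishes, the sequence is eventually constant by (\ref{gain}) and Lemma \ref{error}, and Theorem \ref{general}(ii) applies. Assume that all the $e_n$ are positive. In both parts $b_n\ge cn^{-1/2}$ for $n\ge1$. Lemmas \ref{error} and \ref{KL} give, for large $n$,
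\begin{equation}\label{key}
1\le C\zeta'(e_{n+1})\,\delta_n.
\end{equation}

\noindent{\bf Claim}. {\em With $B_n=\sum_{j<n}b_j$, we have $e_nB_n\to0$.}

\noindent{\bf Proof of the claim}. Fix $M>0$. By concavity $s\zeta'(s)\le\zeta(s)\to0$ as $s\to0$, so (\ref{key}) gives $\delta_n^2\ge2Me_{n+1}^2$ for large $n$. If $e_{n+1}\ge e_n/2$, then (\ref{gain}) yields
$$\frac1{e_{n+1}}-\frac1{e_n}\ge2Mb_n\frac{e_{n+1}}{e_n}\ge Mb_n.$$
Otherwise the left side is at least $1/e_n$, which also exceeds $Mb_n$ for large $n$. Summing and using $B_n\to\infty$, we obtain $\liminf1/(e_nB_n)\ge M$. Since $M$ is arbitrary, the claim follows.

\medskip
A. We first prove (ii). Let $Z_n=\zeta(e_n)-\zeta(e_{n+1})$. Concavity and (\ref{gain}) give $Z_n\ge\zeta'(e_n)b_n\delta_n^2$. With (\ref{key}) this gives $\delta_n^2\le C\delta_{n-1}Z_n/b_n$, and therefore
$$2\delta_n\le\delta_{n-1}+CZ_n/b_n.$$
So $\sum\delta_n<\infty$ as soon as $\sum Z_n/b_n<\infty$. The latter is clear if $\beta^*>0$. In the other case, $\zeta(s)\le Cs^a$ and $b_n\ge cn^{-a/4}$, while $e_n\le Cn^{-1/2}$ by the claim. Hence, for large $j$,
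$$\sum_{2^j\le n<2^{j+1}}\frac{Z_n}{b_n}\le C\,2^{ja/4}\zeta(e_{2^j})\le C\,2^{-ja/4},$$
which is summable. By Lemma \ref{error} the iterates have finite length. Their limit is a KKT point by Theorem \ref{general}(ii).

B. We now prove (i). By (\ref{gain}) and the claim,
$$\delta_n^2\le\frac{e_n}{b_n}=o\Big(\frac1{b_nB_n}\Big)=o(1),$$
because $b_nB_n\ge c$. So the steps tend to zero. If $\beta^*=0$, Proposition \ref{limit} provides nonnegative multipliers at every cluster point. If $\beta^*>0$, part (ii) applies. \hfill$\Box$

\begin{rem}\label{needed}{\rm
Take $P=0$ and the Kullback-Leibler function $\phi$.

(a) Let $\Theta=\mathbb R$, $l(\theta)=-(\theta+1)^2$ and $t(\theta)=\theta^3$. The iterates are nonincreasing, and (\ref{opt}) excludes a positive limit. At the limit $0$ we have $l'=-2$ and $t'=0$, so there is no multiplier of either sign. A constraint qualification is thus needed even for the conclusion of Theorem 3.2 in CHP, although none is stated there.

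(b) Let $\Theta=\mathbb R\times\mathbb R$, $l(\theta)=-\|\theta\|^2$, $t(\theta)=\theta_1+\theta_2-2$ and $\theta^0=(2,1/2)$. Since $|\theta_2^k|$ never increases, the only KKT point $(1,1)$ is not a cluster point, whatever the $\beta_k$. So uncoupling cannot be omitted.}
\end{rem}

\subsection{Optimality of the conditions on the relaxation sequence}

By an {\em instance} we mean a starting point and a problem with three blocks, in which $\Theta$ is a compact box, $l$ is a polynomial, $P$ is regular, separable and semialgebraic, and $I=\frac12\|\theta-\bar\theta\|^2$. By (\ref{euclid}), instances satisfy Assumptions \ref{A1}--\ref{A3} for every convergent relaxation sequence.

\begin{theorem}\label{sharp}
(i) For every positive summable sequence $(\beta_k)$, there is an instance with $P=0$ in which no cluster point is a KKT point.

(ii) For every $\gamma>0$ and every positive sequence $\beta_k=O(k^{-\gamma})$, there is an instance with $P=0$ in which the iterates do not converge.

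(iii) For every $\gamma\in(1/2,1]$, there are a positive sequence $\beta_k=k^{-\gamma}+o(1/k)$ and an instance in which some cluster point is not a KKT point.

In each case the maximizer in (\ref{algo}) is unique at every step.
\end{theorem}

Multiplying $F$ and all the $\beta_k$ by one positive constant does not change the algorithm, so we may rescale $(\beta_k)$. We describe a run by a single sequence $(q_n)_{n\ge0}$. The term $q_n$ is stored in block $1+(n\bmod3)$, and $\theta^k$ contains $q_k,q_{k+1},q_{k+2}$. The step that replaces $q_{n-3}$ by $q_n$ has relaxation parameter $\alpha_n:=\beta_{n-3}$.

\medskip
\noindent{\bf Proof of Theorem \ref{sharp}(i)}. We use the quadratic part of the example of Powell (1973), namely $F=\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1$ on $[-3,3]^3$. Rescale so that $\sum\alpha_n\le1/4$. The equations
$$h_0=1,\qquad h_j=1+\sum_{n\ge j+2}\alpha_n(h_n+h_{n-3})\quad(j\ge1)$$
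define a contraction of $[1,2]^{\mathbb N}$ in the supremum norm. Its fixed point satisfies $h_j\to1$. For $q_n=(-1)^nh_n$ we obtain
$$q_{n-1}+q_{n-2}=\alpha_n(q_n-q_{n-3}),\qquad n\ge3.$$
This is the optimality condition of the strictly concave subproblem (\ref{algo}). All the cluster points lie in $\{-1,1\}^3$, whereas $\nabla F$ vanishes only at the origin. \hfill$\Box$

\medskip
For (ii) and (iii), we make the algorithm follow a planar Hamiltonian flow with very little friction. Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle x,y\rangle={\rm Re}(\bar xy)$, and let
$$A(x_1,x_2,x_3)={\rm Im}(\bar x_1x_2+\bar x_2x_3+\bar x_3x_1)={\rm Im}\big(\overline{(x_2-x_1)}(x_3-x_2)\big).$$
This function is invariant under cyclic permutations and affine in each variable, with $\nabla_1A=\ii(x_3-x_2)$.

Fix an even integer $m\ge4$ and put $T(q)={\rm Re}(q^m)/(4m)$. We work in one of two settings, each with a distance function $\rho$ and a list of {\em admissible} functions $H$:
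$$\begin{array}{lll}
\text{circle setting:}&\rho(q)=(|q|-1)_+,&H(q)=(|q|^2-1)_+^m;\\[2pt]
\text{point setting:}&\rho(q)=|q|,&H(q)=|q|^m-2sT(q),\quad s\in\{-1,0,1\}.
\end{array}$$
Admissible functions are convex and $C^2$. Where $\rho\le1$, they satisfy
\begin{equation}\label{H}
H\asymp\rho^m,\quad|\nabla H|\le C\rho^{m-1},\quad\langle q,\nabla H\rangle\asymp|q|\rho^{m-1},\quad\|\nabla^2H\|\le C\rho^{m-2}.
\end{equation}
In the point setting we also have $\nabla^2H\succeq\rho^{m-2}\,{\rm Id}$. Indeed, the Hessian of $|q|^m$ has least eigenvalue $m|q|^{m-2}$, and the Hessian of $2T$ has norm $\frac{m-1}2|q|^{m-2}$.

Let $\varepsilon>0$ be sufficiently small in terms of $m$, and let $\Pi$ be the projection onto the disc $\{\rho\le\varepsilon\}$. We call {\em data} a sequence $(H_n,\alpha_n)_{n\ge3}$ with $H_n$ admissible and $0\le\alpha_n\le\varepsilon$. Put $G_n=\nabla H_n\circ\Pi$. Given $q_0=q_1$ with $\rho(q_1)>0$, write $v_n=q_n-q_{n-1}$ and $\rho_n=\rho(q_n)$, and consider the equations
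\begin{equation}\label{rec}
v_{n-1}=-\ii\big[G_n(q_n)+\alpha_n(v_n+v_{n-1}+v_{n-2})\big],\qquad n\ge3.
\end{equation}
When $\rho_n\le\varepsilon$ and $\alpha_n>0$, equation (\ref{rec}) says that $q_n$ is the unique maximizer of the strictly concave function
\begin{equation}\label{sub}
q\mapsto A(q,q_{n-2},q_{n-1})-H_n(q)-\tfrac{\alpha_n}2|q-q_{n-3}|^2.
\end{equation}
Since (\ref{rec}) expresses each increment through later terms, we solve all the equations at once, as in the Lyapunov-Perron method. In particular, the starting value $q_2$ is part of the solution.

\begin{lemma}\label{orbit}
Equations (\ref{rec}) have a unique solution with $\sup_n2^{-n}|v_n|<\infty$. With constants depending only on $m$, it has the following properties.

(a) $2^{-1/m}\le\rho_{n+1}/\rho_n\le2^{1/m}$ and $|v_n|\le C\rho_n^{m-1}$.

(b) Let $N\ge2$. If $\hat q$ is the solution with the same $q_1$ for data that agree with the given data for $n\le N$, then $|\hat q_N-q_N|\le C\rho_N^{m-1}$.

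(c) If $n\ge2$ and $\rho_{n+1}\le\varepsilon$, the principal argument $\omega_n$ of $q_{n-1}/q_n$ satisfies $\omega_n\asymp\rho_n^{m-1}/|q_n|$.
\end{lemma}
{\bf Proof}. By (\ref{H}), for small $\varepsilon$ the map $G_n$ is $\varepsilon$-Lipschitz, and $|G_n|\le\min(\varepsilon\rho,C\rho^{m-1})$ everywhere. Consider the Banach space of sequences with $v_1=0$ and norm $\|v\|=\sup2^{-n}|v_n|$. The right side of (\ref{rec}) defines a map $\Phi$ of this space into itself. For two sequences we have $|q_n-q_n'|\le2^{n+1}\|v-v'\|$, so $\Phi$ has Lipschitz constant at most $8\varepsilon\le1/2$. This gives existence and uniqueness.

(a) Fix $N\ge1$ and let $V=\sup_n2^{-|n-N|}|v_n|$, which is finite. Let $S=\sup_{n\ge3}2^{-|n-N|}|G_n(q_n)|$. Equation (\ref{rec}) gives $V\le2S+5\varepsilon V$, hence $V\le4S$. Since $\rho_n\le\rho_N+2^{|n-N|+1}V$, we get $V\le4\varepsilon(\rho_N+2V)$ and so $V\le8\varepsilon\rho_N$. Thus $|v_{N+1}|\le16\varepsilon\rho_N$ for every $N$, which proves the bounds on the ratio. These bounds give $\rho_n^{m-1}\le2^{|n-N|}\rho_N^{m-1}$. Therefore $|v_N|\le4S\le C\rho_N^{m-1}$.

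(b) Let $\hat\Phi$ be the map for the other data. Coordinate $n-1$ of $\hat\Phi(v)-\Phi(v)$ vanishes for $n\le N$. For $n>N$, part (a) bounds it by $C\rho_n^{m-1}\le C2^{n-N}\rho_N^{m-1}$. Hence
$$\|\hat v-v\|\le2\|\hat\Phi(v)-\Phi(v)\|\le C2^{-N}\rho_N^{m-1},$$
and we conclude with $|\hat q_N-q_N|\le2^{N+1}\|\hat v-v\|$.

(c) By (a), $|v_n|+|v_{n+1}|\le C\varepsilon|q_n|$, so $|\omega_n|$ is small. Equation (\ref{rec}) at index $n+1$ gives
$$|q_{n-1}||q_n|\sin\omega_n=-{\rm Im}(\bar q_nv_n)=\langle q_{n+1},\nabla H_{n+1}(q_{n+1})\rangle+O(\varepsilon|q_n|\rho_n^{m-1}).$$
For small $\varepsilon$, the result follows from (\ref{H}). \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{sharp}(ii)}. We may assume that $\gamma\le1/2$. Choose $m$ with $\gamma(m-1)\ge1$, and rescale so that $\alpha_n\le\varepsilon$. Let each block be $x_r\in[-3,3]^2$, and let
$$F=A(x_1,x_2,x_3)-\sum_{r=1}^3(|x_r|^2-1)^m.$$
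Take the solution of (\ref{rec}) in the circle setting, and put $W_n=-F(\theta^{n-2})$.

A. {\em The solution is a run of the algorithm.} The value of $A$ at $\theta^{n-2}$ has modulus at most $|v_{n-1}||v_n|\le C\rho_n^{2m-2}$. So (\ref{H}) and Lemma \ref{orbit}(a) give
\begin{equation}\label{W}
W_n\asymp\rho_n^m\qquad\text{if }\rho_n\le\varepsilon,
\end{equation}
with constants depending only on $m$. Up to an additive constant, the objective in (\ref{algo}) is at most (\ref{sub}), with equality at $q_n$ because $|q_n|>1$. So $q_n$ is its unique maximizer whenever $\rho_n\le\varepsilon$.

If $\rho_j\le\varepsilon$ for all $j\le n$, it follows that $W_n\le W_2$, and hence $\rho_n\le C\rho_1$. Choose $\rho_1$ so small that this forces $\rho_n\le\varepsilon/2$. Then $\rho_{n+1}\le\varepsilon$. By induction, $\rho_n\le\varepsilon$ for all $n$.

B. {\em The distance $\rho_n$ decays slowly.} From here on, constants may depend on the instance. Let $d_n=q_n-q_{n-3}$. Taylor's formula at $q_n$ gives
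\begin{equation}\label{taylor}
W_{n-1}-W_n=\alpha_n|d_n|^2+\int_0^1(1-s)\langle\nabla^2H_n(q_n-sd_n)d_n,d_n\rangle\,ds.
\end{equation}
This is at most $C(n^{-\gamma}+\rho_n^{m-2})\rho_n^{2m-2}$. Put $Y_n=W_n^{-(m-2)/m}\asymp\rho_n^{2-m}$. By the mean value theorem,
\begin{equation}\label{Y}
Y_n-Y_{n-1}\asymp\rho_n^{2-2m}(W_{n-1}-W_n),
\end{equation}
so $Y_n-Y_{n-1}\le C(n^{-\gamma}+1/Y_n)$. As $\gamma\le1/2$, this increment is at most $Cn^{-\gamma}$ whenever $Y_n>\sqrt n$. Summing from the last $j\le n$ with $Y_j\le\sqrt j$, or from the start if there is none, gives $Y_n\le Cn^{1-\gamma}$. Thus
\begin{equation}\label{slow}
\rho_n^{m-2}\ge c\,n^{-(1-\gamma)}.
\end{equation}

C. By Lemma \ref{orbit}(c) and the choice of $m$,
$$\omega_n\ge c\,n^{-(1-\gamma)(m-1)/(m-2)}\ge c/n.$$
If $(q_n)$ converged, its limit would be nonzero, and $\sum\omega_n$ would converge by telescoping a local branch of the argument. So the iterates do not converge. \hfill$\Box$

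\medskip
In the last example, the rotation flips two switches $w$ and $w'$. They flip one step apart, and the iterate in between is far from stationary.

\medskip
\noindent{\bf Proof of Theorem \ref{sharp}(iii)}. Choose $m$ with $m/(2m-4)<\gamma$. The blocks are $(x_1,w)$, $(x_2,w')$ and $(x_3,z)$, with $x_r\in[-2\varepsilon,2\varepsilon]^2$ and $w,w',z\in[-2,2]$. Let
\begin{align*}
l&=A(x_1,x_2,x_3)-\sum_{r=1}^3|x_r|^m+(w+w')T(x_3)+z(w-w'),\\
P&=|w^2-1|+|w'^2-1|.
\end{align*}
The relaxation parameter will take one value $b_j\le\varepsilon$ throughout cycle $j$.

A. {\em One cycle.} Put $N=3j+2$. Suppose that cycle $j$ starts with $x_3=q_N$, $z=0$ and $w=w'=s_j\in\{-1,1\}$. Each subproblem splits into a planar part and a scalar part. The scalar parts for $w$ and $w'$ are identical and consist in maximizing
$$wT(q_N)-\tfrac{b_j}2(w-s_j)^2-|w^2-1|.$$
For small $\varepsilon$, the sum of the first two terms has slope less than $1$ in modulus, while $|w^2-1|\ge{\rm dist}(w,\{-1,1\})$. So every maximizer is $1$ or $-1$. With $X_j=-s_jT(q_N)$, the unique maximizer is
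\begin{equation}\label{switch}
s_{j+1}=-s_j\ \text{ if }X_j>b_j,\qquad s_{j+1}=s_j\ \text{ if }X_j<b_j.
\end{equation}
In either case $w=w'$ at the third step, so $z$ stays at $0$. The planar parts are the problems (\ref{sub}) in the point setting, with data
\begin{equation}\label{data}
\begin{gathered}
H_{N+1}=H_{N+2}=|q|^m,\qquad H_{N+3}=|q|^m-2s_{j+1}T,\\
\alpha_{N+1}=\alpha_{N+2}=\alpha_{N+3}=b_j.
\end{gathered}
\end{equation}

B. {\em Choice of the data.} The value $q_N$ depends slightly on later data, so we choose $s_{j+1}$ and $b_j$ with a margin. Let $s_0=1$ and $\bar b_j=\frac\varepsilon2(3j+1)^{-\gamma}$. Suppose that $s_j$ and the data for $n\le N$ have been fixed. Complete these data by $(|q|^m,0)$ for $n>N$, and let $\hat q$ be the resulting solution of (\ref{rec}). For a constant $C_0$ depending only on $m$, set
$$\hat X_j=-s_jT(\hat q_N),\qquad\eta_j=C_0\min(|\hat q_N|,2\varepsilon)^{2m-2},$$
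and define
$$(s_{j+1},b_j)=\begin{cases}(-s_j,\ \bar b_j)&\text{if }\hat X_j\ge\bar b_j+\eta_j,\\ (s_j,\ \bar b_j+2\eta_j)&\text{otherwise.}\end{cases}$$
For small $\varepsilon$ we have $b_j\le\varepsilon$. Through (\ref{data}), this defines all the data recursively. Let $(q_n)$ be the corresponding solution.

If $\rho_N\le\varepsilon$, Lemma \ref{orbit}(b) gives $|\hat q_N-q_N|\le C\rho_N^{m-1}\le\rho_N/2$. Hence, for $C_0$ large enough,
\begin{equation}\label{margin}
|\hat X_j-X_j|<\eta_j\le C\rho_N^{2m-2}.
\end{equation}
So $X_j>b_j$ in the first case of the definition and $X_j<b_j$ in the second, in agreement with (\ref{switch}).

Put again $W_n=-F(\theta^{n-2})$. Since $z=0$ and $w,w'\in\{-1,1\}$ at every iterate, $W_n$ is a sum of three admissible functions minus $A$, and (\ref{W}) holds. The induction in step A of the previous proof therefore applies. For small $\rho_1$, it shows that $\rho_n\le\varepsilon$ for all $n$ and that we have constructed a run of the algorithm.

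C. {\em Size of the relaxation parameters.} A switch only increases $F$, so (\ref{taylor}) holds with $\ge$ in place of equality. For $n\ge4$, the angles $\omega_{n-2},\omega_{n-1},\omega_n$ are small, positive and of order $\rho_n^{m-2}$. Hence $|d_n|\ge c\rho_n^{m-1}$. The lower bound on $\nabla^2H_n$ then gives $W_{n-1}-W_n\ge c\rho_n^{3m-4}$. By (\ref{Y}), $Y_n-Y_{n-1}\ge c/Y_n$, so $Y_n^2\ge cn$ and
\begin{equation}\label{fast}
\rho_n^{m-2}\le Cn^{-1/2}.
\end{equation}
With (\ref{margin}), this yields $\eta_j=O(j^{-(m-1)/(m-2)})=o(1/j)$. After the final rescaling by $2/\varepsilon$, we thus have $\beta_k=k^{-\gamma}+o(1/k)$.

D. {\em There are infinitely many switches.} Suppose not. Then (\ref{taylor}) is an equality for large $n$. Since $\alpha_n=O(n^{-1/2})$, the bound (\ref{slow}) holds with exponent $1/2$. Together with (\ref{fast}) this gives
$$\omega_n\asymp\rho_n^{m-2}\asymp n^{-1/2}.$$
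The arguments of the points $q_{3j+2}$ thus move in one direction, by increments that tend to zero and have infinite sum. They are therefore dense modulo $2\pi$. As $s_j$ is eventually constant, infinitely many $j$ satisfy
$$X_j\ge\frac{\rho_{3j+2}^m}{8m}\ge c\,j^{-m/(2m-4)}>b_j.$$
By (\ref{switch}) a switch occurs in each of these cycles, a contradiction.

In a cycle with a switch, the iterate $\theta^{3j+1}$ has $w=-w'$. By (\ref{fast}), there is thus a cluster point with $x_1=x_2=x_3=0$, $z=0$ and $w=-w'=\pm1$. It is interior to $\Theta$ and no $t_i$ vanishes there. Since $\partial l/\partial z=\pm2$ and $P$ does not depend on $z$, it is not a KKT point. \hfill$\Box$

\section{Application: Mixtures of regressions and sparse image reconstruction}

In this section $\phi(\tau)=\tau\log\tau-\tau+1$. Then $I(\theta,\theta^k)\to\infty$ when some $t_i(\theta)\to0$, so the maximizers in (\ref{algo}) exist by compactness of $K$. The $\ell_1$ penalty and the SCAD penalty of Fan and Li (2001) are nonnegative and semialgebraic. They are regular, being sums of a convex function and a $C^1$ function. Both log-likelihoods below are analytic near $K$. Hence Assumption \ref{A3}(iv) holds in a polynomially bounded structure.

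Consider first the mixture of regressions of Khalili and Chen (2007), which is the application treated by CHP. The blocks are the weight vector $\pi$ in the simplex, the regression vectors $\xi_1,\ldots,\xi_Q$ in compact boxes, and the variance in a compact subinterval of $(0,\infty)$. Let $f_{ij}(\theta)$ be the Gaussian density of observation $i$ under component $j$. Then
$$l=\sum_i\log\sum_j\pi_jf_{ij},\qquad P=\sum_j\pi_jp_j(\xi_j),\qquad t_{ij}=\frac{\pi_jf_{ij}}{\sum_h\pi_hf_{ih}},$$
where $p_j$ is a sum of SCAD penalties. The constraints are uncoupled, with $c_{ij}=\pi_j$, and Assumption \ref{A2}(iv) holds with $\eta$ equal to the uniform weight vector.

Near a point $\bar\theta\in\Theta$, the penalty is the sum of the separable regular function $\sum_j[\bar\pi_jp_j(\xi_j)+(\pi_j-\bar\pi_j)p_j(\bar\xi_j)]$ and the remainder $\sum_j(\pi_j-\bar\pi_j)(p_j(\xi_j)-p_j(\bar\xi_j))$. The remainder has strict derivative zero at $\bar\theta$. So $P$ is regular, and $\partial P$ is the product of $\{(p_j(\xi_j))_j\}$, the sets $\pi_j\partial p_j(\xi_j)$ and $\{0\}$. This gives Assumptions \ref{A1}(ii) and \ref{A3}(iii).

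The $t_{ij}$ alone are not injective in $\xi_j$ when $\pi_j=0$. We therefore append to them the functions $\epsilon(M+\text{$i$th coordinate of }\theta)$, where $\epsilon>0$ is arbitrary and $M$ makes them positive. This amounts to adding independent Poisson variables to the hidden data. It changes neither $F$ nor the KKT points, and it gives Assumptions \ref{A2}(iii) and \ref{A3}(ii). Theorem \ref{main} then applies, including when mixture weights tend to zero.

Consider next independent Poisson counts $y_i$ with means $m_i(\theta)=a_{i0}+\sum_{j=1}^pa_{ij}\theta_j$. Here $\theta\in\mathbb R_+^p$ is the image, each pixel is a block, $a_{ij}\ge0$ and $a_{i0}>0$. Assume that for each $j$ some product $y_ia_{ij}$ is positive, and let $P$ be a sum of $\ell_1$ or SCAD penalties. Then $F\to-\infty$ at infinity in $\mathbb R_+^p$. With the convention $\theta_0=1$, the EM divergence corresponds to the functions
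$$t_{ij}=y_ia_{ij}\theta_j/m_i(\theta),\qquad 0\le j\le p,\quad y_ia_{ij}>0.$$
The constraints are uncoupled, with $c_{ij}=\theta_j$, and Assumption \ref{A2}(iv) holds with $\eta=\theta_j+1$. The identity $\theta_j=a_{i0}t_{ij}/(a_{ij}t_{i0})$ gives Assumptions \ref{A2}(iii) and \ref{A3}(ii). Theorem \ref{main} thus applies with no change to the hidden data.

\section{Conclusion}

We have shown that the Space Alternating Penalized Kullback Proximal method produces KKT points with nonnegative multipliers, and that its relaxation parameters may tend to zero. The critical decay exponents are $1$ for the existence of a KKT cluster point, $1/2$ for the KKT property of all cluster points, and $0$ for convergence. These are worst case statements. The examples use specially chosen starting points, and the example for the exponent $1/2$ perturbs $k^{-\gamma}$ by $o(1/k)$. We do not know whether faster decay is safe for almost every starting point.

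\section{Appendix: Clarke subdifferentials and definable functions}

The following facts are in Clarke (1990, Chapter 2). The subdifferential $\partial f$ of a locally Lipschitz function is locally bounded, has a closed graph and has compact convex values. The function is {\em regular} at $x$ if its directional derivatives exist there and satisfy $f'(x;d)=\max_{g\in\partial f(x)}\langle g,d\rangle$. Convex functions, strictly differentiable functions and finite maxima of $C^1$ functions are regular. A sum of regular functions is regular, and its subdifferential is the sum of their subdifferentials. The subdifferential of $f$ with respect to one block is contained in the projection of $\partial f$ onto that block. At a local minimizer $x$ of $f$ over a closed convex set $S$, one has $0\in\partial f(x)+\mathcal N_S(x)$.

For o-minimal structures on the real field we refer to van den Dries and Miller (1996). Sets described by first order formulas in definable data are definable. This includes the graphs of gradients, Clarke subdifferentials and normal cones. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection. A definable function of $s>0$ is $C^1$ and monotone on some interval $(0,s_0)$.

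The structure is {\em polynomially bounded} if every definable function of one variable is bounded by a power at infinity. In that case, a definable function that is positive near $0+$ is asymptotic there to $cs^a$ for some $c>0$ and some real $a$. The globally subanalytic sets form a polynomially bounded structure. Semialgebraic functions are definable in it, and so are the restrictions of analytic functions to relatively compact semialgebraic subsets of their domains.

\end{document}
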